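# Understanding Multiclass Co-Training: The Cost of Learning from One Prompt per Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Co-training replaces labels by unlabeled pairs of views that are independent given the class. For two linearly separable classes, one labeled example is known to suffice in polynomial time. The computational cost for more classes has not been known. We study this problem in a setting that also arises in the theory of CLIP. For $K$ classes that are one-versus-rest separable with margin $\gamma$ in both views, we show that the cost is $\gamma^{-\Theta(K)}$. The upper bound is an algorithm that uses one labeled example per class. The lower bound holds for all statistical query learners, even when they have nearly as many labels as supervised learning needs. It rests on a distribution in which each view determines the class, yet no polynomial score of degree $cK$ has a smaller contrastive loss than a constant.

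## 1 Introduction

Co-training (Blum & Mitchell, 1998) learns from examples that come in two views, such as an image and its caption. Each view determines the class, and the views are independent given the class. A basic result of this theory is that binary linear separators can then be learned in polynomial time from unlabeled pairs and a single labeled example (Balcan & Blum, 2010). Blum & Balcan (2007) asked how far efficient semi-supervised learning extends, and Blum & Mansour (2017) relaxed the independence assumption. These algorithms handle two classes, whereas paired data is now used to learn thousands. This raises a question: *can linear classifiers with many classes be co-trained efficiently?*

Our question is motivated by the analysis of CLIP by Chen et al. (2024). They observe that a shuffled pair whose members share a latent class is distributed exactly as a true pair. Contrasting true and shuffled pairs therefore isolates the class, and one prompt per class is enough to name it. Their guarantee assumes that the score class already contains a good score. We ask how expensive it is to see any contrast at all when each view is merely linearly separable.

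Three difficulties arise. First, with three or more classes, the correlations contributed by different classes can cancel. Second, one prompt says little about the mean of its class. Third, a hard instance has little freedom, since it must be an exact mixture of only $K$ product distributions. Our contributions are as follows.

- We give an algorithm that uses one prompt per class. Its running time is $(2/\gamma)^{O(K)}$ for one-versus-rest classifiers, up to polynomial factors. For general argmax classifiers it is polynomial at fixed margin and quasi-polynomial at fixed $K$.
- We construct one-versus-rest separable views that are uncorrelated under all polynomials of degree $\Omega(K)$. On this distribution, contrastive learning with such scores fails at every batch size and temperature.
- Our main result is a matching statistical query lower bound of $\gamma^{-\Omega(K)}$ for beating random guessing. It holds with balanced classes, exact conditional independence, and $\gamma^{-1.99}$ labeled examples per class. In this model, the answer to the question above is negative.

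**Notation.** We write $[K]=\{1,\dots,K\}$, and $\mathbf 1$ for the all-ones vector. The restriction of a vector $v$ to a set $S$ is $v_S$. The norm $\|\cdot\|$ is the Euclidean, Hilbert or operator norm. We write $G$ for the standard Gaussian measure in any dimension, and $\|f\|_p$ for the $L^p(G)$ norm of a function. A polynomial is *even* if it is even in each variable separately. The constants $c,c_0,c_1,C,C_1,C_2,K_0$ are absolute.

## 2 Related Work

**Co-training and multi-view learning.** Dasgupta et al. (2001) give statistical guarantees for multiclass co-training, and Balcan et al. (2004) replace independence by expansion. Neither gives an efficient learner for linear classifiers. Spectral methods are efficient when the class means have full rank in each view (Chaudhuri et al., 2009; Anandkumar et al., 2012). Lee et al. (2021) use a similar rank condition for cross-view regression. In the linear case study of Chen et al. (2024), the shared feature is a linear function of each view. Linear separability implies none of these conditions. To our knowledge, the complexity of co-training $K\ge3$ classes under separability alone has been open.

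**Statistical query lower bounds.** We use the model of Kearns (1998) and the method of hiding a moment-matching distribution in a random subspace (Diakonikolas et al., 2017). Diakonikolas & Kane (2022) combine this method with thin regions and polynomial features to study Massart noise. Diakonikolas et al. (2025) prove hardness for multiclass linear classification with random label noise. This obstructs the usual reduction from co-training to noisy learning. It is not a lower bound for co-training, where the second view determines the class. Tiegel (2024) proves lower bounds for intersections of halfspaces, and Patel & Vempala (2026) give nearly matching algorithms. Those problems are hard with labels, while ours is easy with enough labels.

## 3 Problem Setting and Preliminaries

### 3.1 Data Distribution

An example has two views $x,y$ in the unit ball of $\mathbb R^d$ and a class $z\in[K]$. We take $d\ge3$, $K\ge 2$ and $\gamma\in(0,1]$, and let $p_{\min}>0$ be a known lower bound on the class probabilities.

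**Assumption 3.1.** The views $x$ and $y$ are independent given $z$.

**Definition 3.2 (Separability).** The view $x$ is *argmax separable* with margin $\gamma$ if there are $w_1,\dots,w_K$ in the unit ball such that, almost surely,
$$\langle w_z-w_k,x\rangle\ge\gamma\quad\text{for all }k\ne z.$$
It is *one-versus-rest separable* with margin $\gamma$ if they can be chosen so that, almost surely,
$$\langle w_z,x\rangle\ge\gamma\quad\text{and}\quad\langle w_k,x\rangle\le-\gamma\quad\text{for all }k\ne z.$$

The second condition implies the first. The two views may have different distributions and different weights. A *prompt* for class $k$ is an independent example drawn conditionally on $z=k$.

### 3.2 Learning via True and Shuffled Pairs

Let $y'$ be the second view of an independent example. Assumption 3.1 gives, for bounded $g$ and $h$,
$$\mathbb E[g(x)h(y)]-\mathbb E[g(x)h(y')]=\operatorname{Cov}\big(\mathbb E[g(x)\mid z],\,\mathbb E[h(y)\mid z]\big).\tag{1}$$
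The contrast thus depends only on two vectors of class means in $\mathbb R^K$. Since $x$ determines $z$, we also have
$$\mathbb E[h(y)\mid x]=\mathbb E[h(y)\mid z].\tag{2}$$

Both of our bounds concern the subspace of class-mean vectors that low-degree polynomials can produce. For one-versus-rest classes, degree $K$ produces every sign pattern, so this subspace is all of $\mathbb R^K$. At degree $cK$, the centered subspaces of the two views can still be orthogonal.

## 4 Learning from One Prompt per Class

Let $\Phi(x)=(2^{-(j+1)/2}x^{\otimes j})_{j\ge0}$. This is the feature map of the kernel $1/(2-\langle x,x'\rangle)$ (Shalev-Shwartz et al., 2011), and $\|\Phi(x)\|\le1$. For $S\subseteq[K]$, let $\chi_S$ equal $1$ on $S$ and $-1$ elsewhere.

**Definition 4.1.** The view $x$ has *union margin* $\Gamma$ if, for every $S\subseteq[K]$, some unit vector $w_S$ satisfies $\chi_S(z)\langle w_S,\Phi(x)\rangle\ge\Gamma$ almost surely.

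Fix a step size $\alpha$, and let $\mathcal V$ be the set of multiples of $1/\lceil6/\alpha^2\rceil$ in $[-1,1]$. The algorithm is as follows.

1. Draw a uniform unit vector $r\in\mathbb R^d$ and set $f\equiv0$.
2. From fresh unlabeled pairs, compute empirical estimates $\hat m_v$ of
$$m_v=\mathbb E\big[1\{f(x)=v\}\,(\langle r,y\rangle-v)\,\Phi(x)\big],\qquad v\in\mathcal V.$$
3. If $\sum_v\|\hat m_v\|>2\alpha$, add $\alpha\langle\hat m_v/\|\hat m_v\|,\Phi(x)\rangle$ to $f$ on each set $\{f=v\}$, with $0/0=0$. Round $f$ to the nearest point of $\mathcal V$ and return to step 2.
4. Given prompts $x_1,\dots,x_K$, predict $\arg\min_k|f(x)-f(x_k)|$.

Steps 2 and 3 are boosting on level sets, as in Kalai & Servedio (2005) and Globus-Harris et al. (2023).

**Theorem 4.2.** Suppose Assumption 3.1 holds, $x$ has union margin $\Gamma$, and $y$ is argmax separable with margin $\gamma$. With suitable parameters, the algorithm has error at most $\epsilon$ with probability at least $1-\delta$. Its running time and unlabeled sample size are
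$$\mathrm{poly}(d,K,1/\gamma,1/\Gamma,1/p_{\min},1/\epsilon,1/\delta).$$

**Lemma 4.3.** A view with margin $\gamma$ has union margin at least

1. $(\gamma/2)^K$, if it is one-versus-rest separable;
2. $(2K)^{-4/\gamma}$, if it is argmax separable;
3. $\exp\big(-O(K^2\log K\,\log^2(2/\gamma))\big)$, if it is argmax separable.

**Remark 4.4 (Prompts).** By (2), regression on the other view recovers a class mean. Chen et al. (2024) show that comparing this mean with a raw prompt can fail, because the prompt has features of its own. Step 4 removes those features by passing the prompt through the learned map.

## 5 Hiding the Shared Feature

The first bound in Lemma 4.3 uses polynomials of degree $K$. We now show that this order is necessary. For a matrix $s\in\mathbb R^{K\times m}$ and a number $\eta>0$, define
$$u_k(s)=2\eta-\prod_{i=1}^m s_{k,i}^2,\qquad k\in[K].$$

**Theorem 5.1.** For every $K\ge K_0$, there are integers $m\ge1$ and $t\ge c_1Km$, a number $\eta\in(0,1/2]$, and probability measures $A_1,\dots,A_K,B_1,\dots,B_K$ on $\mathbb R^{K\times m}$ with the following properties.

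1. Each measure has compact support and a bounded density.
2. On the supports of $A_k$ and $B_k$, we have $u_k\ge\eta$, and $u_j\le-\eta$ for all $j\ne k$.
3. For all polynomials $g,h$ of degree at most $t$,
$$\frac1K\sum_{k=1}^K\mathbb E_{A_k}[g]\,\mathbb E_{B_k}[h]=\mathbb E_G[g]\,\mathbb E_G[h].$$

Polynomials of degree $2m$ thus identify the class from either view. Up to degree $c_1Km$, however, the pair has the moments of two independent Gaussians.

**Remark 5.2 (Idea of the proof).** Class $k$ is marked by making one entry of row $k$ almost zero. A long Gaussian row has many small entries, so the mark can usually be placed in any row with little effect on low moments. We show that a polynomial needs degree $\Omega(Km)$ to concentrate on matrices in which a constant fraction of the rows have no small entry. Below that degree, there is enough freedom to put the centered class means of the two views in orthogonal subspaces. The covariance in (1) then vanishes.

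### 5.1 Low-Degree Contrastive Learning Fails

For independent pairs $(x_i,y_i)$, the CLIP loss with batch size $B$ and temperature $\tau$ is
$$L_B(f,\tau)=\mathbb E\log\sum_{i=1}^B e^{[f(x_1,y_i)-f(x_1,y_1)]/\tau}+\mathbb E\log\sum_{i=1}^B e^{[f(x_i,y_1)-f(x_1,y_1)]/\tau}.$$
A constant score has loss $2\log B$.

**Corollary 5.3.** For every $K\ge K_0$, there is a distribution satisfying Assumption 3.1, with uniform classes and one-versus-rest separable views, such that
$$L_B(f,\tau)\ge2\log B$$
for all $B$, all $\tau>0$, and all polynomials $f$ of degree at most $c_1K/2$ in each view.

## 6 A Matching Lower Bound

Corollary 5.3 concerns one family of scores. We next allow any learner that accesses the unlabeled distribution through expectations.

A *statistical query* with tolerance $\kappa$ is a function $\psi(x,y)\in[-1,1]$. The oracle may return any number within $\kappa$ of $\mathbb E\psi(x,y)$. Queries may be adaptive. The learner sees its labeled examples directly and may use unlimited computation.

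**Theorem 6.1.** Fix $K\ge K_0$ and $a\in(0,1]$. For all sufficiently small $\gamma$, there is a family of distributions in dimension $d\le\gamma^{-2}$ with the following properties.

1. Every member satisfies Assumption 3.1 and has uniform classes. Both views are one-versus-rest separable with margin $\gamma$.
2. Consider any learner that receives at most $\gamma^{-2+a}$ prompts per class and makes at most $\gamma^{-caK}$ queries of tolerance $\gamma^{caK}$. For some member of the family and some valid oracle, its expected accuracy is at most $1/K+o(1)$ as $\gamma\to0$.

This holds even if the output classifier sees both views.

In particular, no statistical query learner has complexity $F(K)\,(d/\gamma)^{o(K)}$ from one prompt per class, for any function $F$. The same conclusion holds for the larger class of argmax classifiers.

**Remark 6.2 (Tightness).** In the one-versus-rest case, $\Phi$ can be truncated at degree $K$. Each $m_v$ then consists of $d^{O(K)}$ expectations of bounded functions. On the hard family, our algorithm is therefore a statistical query learner of complexity $\gamma^{-O(K)}$. The number of labels is also nearly tight, since the multiclass Perceptron reaches any constant error with $O(K/\gamma^2)$ labeled examples.

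**Remark 6.3 (The obstacle is computational).** With unlimited time, polynomially many unlabeled pairs suffice for the hard family. Choose linear classifiers $g(x)$ and $h(y)$ that agree on the sample and give each label frequency at least $3/(4K)$. By uniform convergence, $\mathrm{poly}(d,K,1/\epsilon)$ pairs ensure that they disagree with probability at most $\epsilon$, and that each label has probability at least $1/(2K)$. Assumption 3.1 gives
$$\mathbb P(g\ne h\mid z)\ge1-\max_i\mathbb P(g=i\mid z).$$
So $g$ is a function of $z$, except with probability $\epsilon$. For $\epsilon<1/(2K)$ this function is a permutation, and one prompt per class identifies it with probability at least $1-K\epsilon$.

## 7 Conclusion

We determined the statistical query complexity of co-training one-versus-rest linear classifiers, up to a constant in the exponent. One prompt per class suffices in polynomial time for each fixed $K$, and the exponent must grow linearly in $K$. Conditional independence and linear separability therefore do not make the shared feature easy to find. Efficient multi-view learning with many classes needs further structure, such as a rank condition or a large margin.

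**Limitations and future work.** The lower bound is for statistical query learners. It is proved for each fixed large $K$ as $\gamma\to0$, and its constants are not optimized. Our algorithm needs a margin. For argmax classifiers with fixed $K\ge3$, we do not know whether the quasi-polynomial running time can be made polynomial.

## A Proof of Results in Section 4

**Proof of Theorem 4.2.** Set
$$\Delta=\frac{\gamma\delta}{K^2\sqrt d},\qquad\alpha=\frac{\Gamma\Delta}{12}\min\{\epsilon,\delta p_{\min}/4\},\qquad\mu_k=\mathbb E[\langle r,y\rangle\mid z=k].$$

*The class means are distinct.* Let $w_1,\dots,w_K$ separate the view $y$. The function $\langle w_k-w_j,y\rangle$ is at least $\gamma$ on class $k$ and at most $-\gamma$ on class $j$. Since $\|w_k-w_j\|\le2$, the class means of $y$ are at least $\gamma$ apart. A coordinate of a uniform unit vector satisfies $\mathbb P(|r_1|\le b)\le b\sqrt d$. By a union bound, $|\mu_k-\mu_j|\ge\Delta$ for all $k\ne j$, with probability at least $1-\delta/2$.

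*The estimates are accurate.* With $n_0$ fresh pairs in a round,
$$\mathbb E\sum_v\|\hat m_v-m_v\|\le\sum_v2\sqrt{\mathbb P(f=v)/n_0}\le2\sqrt{|\mathcal V|/n_0}.$$
We run at most $T=\lfloor2/\alpha^2\rfloor+1$ rounds. By Markov's inequality, a polynomial $n_0$ ensures that $\sum_v\|\hat m_v-m_v\|\le\alpha$ in every round, with probability at least $1-\delta/4$.

*The algorithm stops.* By (2),
$$m_v=\mathbb E[1\{f=v\}(\mu_z-v)\Phi(x)].$$
Let $\Psi=\mathbb E(f(x)-\mu_z)^2$, which is initially at most $1$. Whenever an update is made, $\sum_v\langle m_v,\hat m_v/\|\hat m_v\|\rangle\ge\alpha$. Before rounding, $\Psi$ therefore falls by at least $2\alpha^2-\alpha^2$. Clipping to $[-1,1]$ does not increase $\Psi$. Rounding then adds at most three times the grid spacing, hence at most $\alpha^2/2$. So the algorithm stops within $T$ rounds.

*The output is accurate.* Testing $m_v$ against $w_S$ for $S=\{k:\mu_k>v\}$ gives
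$$\|m_v\|\ge\Gamma\,\mathbb E[1\{f=v\}|\mu_z-v|].$$
At termination, therefore, $\mathbb E|f(x)-\mu_z|\le3\alpha/\Gamma$.

Call an example bad if $|f(x)-\mu_z|\ge\Delta/4$. This has probability at most $12\alpha/(\Gamma\Delta)=\min\{\epsilon,\delta p_{\min}/4\}$. Hence no prompt is bad with probability at least $1-\delta/4$. In that case, every example that is not bad is classified correctly.

Each $\hat m_v$ is a combination of feature vectors of sample points, so all steps take polynomially many kernel evaluations. ∎

**Proof of Lemma 4.3.** A product of $j$ linear forms of norm at most one equals $\langle w,\Phi(x)\rangle$ for some $\|w\|\le2^{(j+1)/2}$. Below, the norm of a function means the norm of such a representing vector.

*Part 1.* Let $F=-\prod_{k\in S}(-\langle w_k,x\rangle)$. Exactly one factor is negative if $z\in S$, and none is negative otherwise. So $\chi_S(z)F\ge\gamma^K$. The norm of $F$ is at most $2^{(K+1)/2}\le2^K$.

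*Part 2.* Let $\beta=\log(2K)/\gamma$ and $F=\sum_k\chi_S(k)e^{\beta\langle w_k,x\rangle}$. The term $k=z$ exceeds every other term in magnitude by a factor of at least $2K$. Hence $\chi_S(z)F\ge e^{-\beta}/2$. Expanding the exponentials bounds the norm by $\sqrt2Ke^{\sqrt2\beta}$. The ratio is at least $(2K)^{-4/\gamma}$.

*Part 3.* We use rational approximation as in Beigel et al. (1995) and Beygelzimer et al. (2019). Let $J=\lceil\log_2(2/\gamma)\rceil$ and $b=\lceil\log_9(4K)\rceil$, and set
$$P(v)=\prod_{i=0}^J(v+2^{-i})^{2b},\qquad D(v)=P(v)+P(-v)\ge2^{-bJ(J+1)}.$$
For $v\in[\gamma/2,1]$, some $2^{-i}$ with $i\le J$ lies in $[v/2,v]$. This gives $P(-v)\le9^{-b}P(v)$.

Put $v_{kj}=\langle w_k-w_j,x\rangle/2$ and $\lambda_k=\prod_{j\ne k}P(v_{kj})/D(v_{kj})$. Then $\lambda_z\ge3/4$, and $0\le\lambda_k\le1/(4K)$ for $k\ne z$. The polynomial
$$F=\Big(\sum_k\chi_S(k)\lambda_k\Big)\prod_{i<j}D(v_{ij})$$
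therefore satisfies $\chi_S(z)F\ge2^{-O(K^2bJ^2)}$. It is a signed sum of at most $K2^{K^2}$ products of at most $h=K^2b(J+1)$ affine functions. Each product has norm at most $\sqrt2(1+\sqrt2)^h$, and the bound follows. ∎

## B Proof of Results in Section 5

### B.1 Two Spread Subspaces

The first lemma is a form of the splitting theorem of Kashin (1977). Its conclusion is the null space property of compressed sensing (Cohen et al., 2009). We give a proof because both subspaces must contain $\mathbf 1$.

**Lemma B.1.** There is an absolute $\theta\in(0,1/2)$ with the following property. For $K\ge K_0$, there is an orthogonal decomposition $\mathbf 1^\perp=E\oplus E'$ such that each of $W=\mathbb R\mathbf 1\oplus E$ and $W'=\mathbb R\mathbf 1\oplus E'$ satisfies
$$\|v_S\|_1\le\tfrac12\|v_{S^c}\|_1\quad\text{for all its vectors }v\text{ and all }|S|\le\theta K.\tag{3}$$

*Proof.* Choose $E$ uniformly among the subspaces of $\mathbf 1^\perp$ of dimension $\lfloor(K-1)/2\rfloor$. By concentration on the sphere, a fixed unit vector has projections of norm at most $0.8$ on both $E$ and $E'$, except with probability $e^{-\Omega(K)}$.

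Let $h=\lfloor\alpha K\rfloor$ for a small absolute $\alpha\le0.1$. The $h$-sparse unit vectors have a $0.01$-net of size at most $\binom Kh300^h$. For small enough $\alpha$, a union bound gives a decomposition in which every $h$-sparse unit vector has projections of norm at most $0.81$. Its projections on $W$ and $W'$ then have squared norm at most $0.81^2+\alpha\le0.81$.

Let $v$ be a unit vector in $W$ or $W'$, and let $T$ index its $h$ largest entries in absolute value. By the above, $\|v_T\|^2\le0.81$. Hence
$$0.19\le\|v_{T^c}\|^2\le\|v\|_1^2/h.$$
If the inequality in (3) fails for $v$ and $S$, then $\|v\|_1<3\|v_S\|_1\le3\sqrt{|S|}$. This forces $|S|>h/48$, so $\theta=\alpha/100$ works. ∎

### B.2 Low-Degree Polynomials Cannot Avoid Small Entries

For $j\ge1$, let $I_j$ be the symmetric interval with $G(I_j)=2^{-j}$. Then $I_j\subseteq[-2^{1-j},2^{1-j}]$. We use two standard facts about a polynomial $f$ of degree at most $D$.

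- **Freud's inequality** (see Eskenazis & Ivanisvili, 2020, Theorem 1). In one variable, $\|f'\|_1\le C\sqrt D\,\|f\|_1$.
- **Hypercontractivity.** In any dimension, $\|f\|_4\le3^{D/2}\|f\|_2$. By Hölder's inequality, $\|f\|_2\le3^D\|f\|_1$.

**Lemma B.2.** Let $D\ge1$ and $2^{-j}\sqrt D\le1/(4C_1)$, and let $\sigma:I_j\to I_j$ be measurable. There is a linear operator $\mathcal E$ on $L^1(G)$ with
$$\|\mathcal E\|\le C_2(2^{-j}\sqrt D)^3\le1$$
such that $\mathcal Ef=1_{I_j}(f-f\circ\sigma)$ for every even univariate polynomial $f$ of degree at most $D$.

*Proof.* Every polynomial $g$ satisfies
$$|g(0)|\le\int_0^1(|g|+|g'|)\,ds\le5(\|g\|_1+\|g'\|_1).$$
Apply this to the derivatives of $f=\sum_if_is^{2i}$ and iterate Freud's inequality. This gives $|f_i|\le(C_1\sqrt D)^{2i+1}\|f\|_1$ for an absolute $C_1$.

By the Hahn–Banach theorem, each map $f\mapsto f_i$ extends to a functional $\ell_i$ on $L^1(G)$ with the same bound. Define
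$$\mathcal Ef(s)=1_{I_j}(s)\sum_{1\le i\le D/2}\ell_i(f)\,\big(s^{2i}-\sigma(s)^{2i}\big).$$
With $\rho=C_1\sqrt D\,2^{1-j}\le1/2$, its norm is at most $\frac12\sum_{i\ge1}\rho^{2i+1}\le\rho^3$. Take $C_2=8C_1^3$. ∎

The next lemma is the main estimate. The allowed degree does not shrink with the width of the interval.

**Lemma B.3.** There are absolute constants $c_0\in(0,1)$ and $j_0$ with the following property. For every even polynomial $f$ in $M$ variables of degree at most $c_0M$, and every $J\ge j_0$,
$$\mathbb E_G\big[|f(s)|\,1\{s_i\notin I_J\text{ for all }i\}\big]\le J\exp(-M2^{-J}/J^5)\,\|f\|_1.$$

*Proof.* Assume $f\ne0$, and let $\pi$ be the probability measure with density $|f|/\|f\|_1$ relative to $G$. Let $N_j$ be the number of coordinates in $I_j$, and define
$$\theta_j=\tfrac14+\tfrac1j,\qquad F_j=\{N_j<\theta_j2^{-j}M\}.$$
We take $j_0\ge64$, so that $\theta_j\le1/2$ for $j\ge j_0$. It suffices to bound $\pi(F_J)$, which we do one scale at a time.

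**Step 1: a weighted inequality.** Fix $j\ge j_0$, $b\in(0,1/2]$ and $D=2^{6j/5}$. The shell $H=I_j\setminus I_{j+1}$ has the same Gaussian measure as $I_{j+1}$. Let $\sigma$ map $H$ onto $I_{j+1}$ preserving $G$, and let it be the identity on $I_{j+1}$. For large $j_0$, Lemma B.2 applies and gives $\|\mathcal E\|\le C_22^{-6j/5}$.

Let $\phi$ equal $1+b$ on $H$, $1-b$ on $I_{j+1}$, and $1$ elsewhere. For $g\in L^1(G)$, define
$$\mathcal Rg=\frac b{1+b}\,1_H\,(g-g\circ\sigma-\mathcal Eg),\qquad\mathcal Tg=g-\mathcal Rg.$$
The operator $\mathcal R$ annihilates even polynomials of degree at most $D$.

On $H$ we have $\phi\,\mathcal Tg=g+b\,g\circ\sigma+b\,\mathcal Eg$, and off $H$ we have $\mathcal Tg=g$. Moreover $\int_H|g\circ\sigma|\,dG=\int_{I_{j+1}}|g|\,dG$. Therefore
$$\|\phi\,\mathcal Tg\|_1\le(1+\|\mathcal E\|)\|g\|_1,\qquad\|\phi\,\mathcal Rg\|_1\le b(1+\|\mathcal E\|)\|g\|_1\le\|g\|_1.$$

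Write the identity as $\mathcal T+\mathcal R$ in each variable:
$$f=\sum_{S\subseteq[M]}\big(\mathcal R^{\otimes S}\otimes\mathcal T^{\otimes S^c}\big)f.$$
A monomial of $f$ has degree above $D$ in at most $M/D$ variables. So every term with $|S|>M/D$ vanishes, and at most $(eD)^{M/D}$ terms remain. Applying the two norm bounds one variable at a time gives
$$\mathbb E_\pi\prod_i\phi(s_i)\le(eD)^{M/D}(1+\|\mathcal E\|)^M\le\exp\big(M(C_2+1+j)2^{-6j/5}\big).\tag{4}$$

**Step 2: passing to the next scale.** Put
$$\vartheta=\theta_j-\theta_{j+1}=\frac1{j(j+1)},\qquad b=\vartheta/2,\qquad\mu=2^{-j-1}M.$$
On $F_{j+1}\setminus F_j$, fewer than $\theta_{j+1}\mu$ coordinates lie in $I_{j+1}$, and more than $(\theta_{j+1}+2\vartheta)\mu$ lie in $H$. On this event,
$$\prod_i\phi(s_i)\ge(1-b^2)^{\theta_{j+1}\mu}(1+b)^{2\vartheta\mu}\ge e^{\mu(\vartheta b-b^2)}\ge\exp\Big(\frac{M2^{-j}}{32j^4}\Big).$$
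Choose $j_0$ so large that $(C_2+1+j)2^{-j/5}\le1/(64j^4)$ for all $j\ge j_0$. Then (4) and Markov's inequality give
$$\pi(F_{j+1}\setminus F_j)\le\exp(-M2^{-j}/j^5).$$

**Step 3: the first scale.** The Chernoff bound gives $G(F_{j_0})\le\exp(-2^{-j_0}M/8)$. Set $c_0=2^{-j_0}/64$. By the Cauchy–Schwarz inequality and hypercontractivity,
$$\pi(F_{j_0})\le3^{c_0M}e^{-2^{-j_0}M/16}\le e^{-2^{-j_0}M/32}.$$
Adding the bounds for $j_0\le j<J$ gives at most $J$ terms, each at most $\exp(-M2^{-J}/J^5)$. ∎

### B.3 Construction of the Measures

Fix $K\ge K_0$. For $s\in\mathbb R^{K\times m}$, let $S(s)$ be the set of rows with no zero entry. Define
$$Z_k=\{s:k\notin S(s)\},\qquad Z=\{s:|S(s)|\le\theta K\}.$$
Set $t=\lfloor c_0\theta Km/2\rfloor$ and $J=\lceil0.9\log_2m\rceil$. For large $m$ we have $t\ge c_1Km$, where $c_1=c_0\theta/4$. Let $\tilde s$ be obtained from $s$ by replacing every entry in $I_J$ by zero.

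**Lemma B.4.** Let $\beta=1/(100K)$, let $m$ be sufficiently large in terms of $K$, and let $s\sim G$. Then $\mathbb P(S(\tilde s)\ne\emptyset)\le\beta$. Moreover, every even polynomial $f$ of degree at most $2t$ satisfies
$$\mathbb E\big[|f(s)|\,1\{\tilde s\notin Z\}\big]\le\beta\|f\|_1,\qquad\mathbb E|f(\tilde s)-f(s)|\le\beta\|f\|_1.$$

*Proof.* The first probability is at most $K\exp(-m2^{-J})$, which tends to zero as $m\to\infty$.

If $\tilde s\notin Z$, then some set of $\lfloor\theta K\rfloor+1$ rows of $s$ has no entry in $I_J$. These rows contain $M\ge\max\{m,\theta Km\}$ variables, and $2t\le c_0M$. Condition on the other rows and apply Lemma B.3. Summing over the sets of rows bounds the relative weight by $2^KJ\exp(-m2^{-J}/J^5)$, which tends to zero.

For the last claim, round the entries one at a time. Before an entry is rounded, the current function is an even polynomial of degree at most $Km$ in that entry. By Lemma B.2 with $\sigma\equiv0$, each step changes the function in $L^1$ by at most
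$$\varepsilon=C_2(2^{-J}\sqrt{Km})^3\le C_2K^{3/2}m^{-1.2}$$
times its current norm. The total relative change is at most $(1+\varepsilon)^{Km}-1$, which tends to zero. ∎

Fix such an $m$, and take $W$ from Lemma B.1. Let $\mathcal Q$ be the finite-dimensional space of polynomial maps $q:\mathbb R^{K\times m}\to\mathbb R^K$ of degree at most $t$ whose orthogonal projection on $W^\perp$ is constant. Denote this constant by $q^\perp$, and define
$$\Lambda(q)=\sum_k\mathbb E_G[q_k].$$

**Lemma B.5.** If $q\in\mathcal Q$ satisfies $\Lambda(q)\le0$ and $q_k\ge0$ on $Z_k$ for every $k$, then $q=0$.

*Proof.* Let $q_0=\sum_kq_k$. Take $s\in Z$ and write $S=S(s)$. The entries of $q(s)$ outside $S$ are nonnegative. Applying (3) to $q(s)-q^\perp\in W$ gives
$$q_0(s)\ge\|q(s)_{S^c}\|_1-\|q(s)_S\|_1\ge\tfrac12\|q(s)_{S^c}\|_1-\|q^\perp\|_1.\tag{5}$$
If $S(s)=\emptyset$, we also have $q_0(s)=\|q(s)\|_1\ge\|q^\perp\|$.

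Let $f$ be the average of $q_0$ over all sign changes of the entries. It is even and has Gaussian mean $\Lambda(q)$. Sign changes preserve $S(s)$. So $f\ge-\|q^\perp\|_1$ on $Z$, and $f(s)\ge\|q^\perp\|$ whenever $S(s)=\emptyset$. By Lemma B.4,
$$(1-\beta)\|q^\perp\|\le\mathbb E|f(\tilde s)|\le(1+\beta)\|f\|_1,$$
and hence $\|q^\perp\|_1\le2\sqrt K\|f\|_1$.

The negative part of $f$ satisfies
$$f_-(s)\le|f(s)|\,1\{\tilde s\notin Z\}+|f(\tilde s)-f(s)|+\|q^\perp\|_1\,1\{S(\tilde s)\ne\emptyset\}.$$
Thus $\mathbb Ef_-\le(2+2\sqrt K)\beta\|f\|_1\le\|f\|_1/4$, and
$$0\ge\Lambda(q)=\|f\|_1-2\,\mathbb Ef_-\ge\|f\|_1/2.$$
It follows that $f=0$ and $q^\perp=0$.

Now (5) shows that $q_0\ge0$ on $Z$. Its average over sign changes is zero, so $q_0=0$ on $Z$. By (5) and (3), the whole map $q$ vanishes on $Z$.

Finally, let $g$ be the average of $\|q(s)\|^2$ over sign changes. It is even and nonnegative, has degree at most $2t$, and vanishes on $Z$. Hence
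$$g(s)\le g(s)1\{\tilde s\notin Z\}+|g(\tilde s)-g(s)|.$$
Lemma B.4 gives $\|g\|_1\le2\beta\|g\|_1$. So $g=0$, and therefore $q=0$. ∎

**Proof of Theorem 5.1.** For $\eta>0$, define the open sets
$$\Omega_k(\eta)=\{s:u_k(s)>\eta,\ \ u_j(s)<-\eta\text{ for all }j\ne k\}.$$

*Choosing $\eta$.* We claim that, for some $\eta\in(0,1/2]$, Lemma B.5 remains true with $\Omega_k(\eta)$ in place of $Z_k$. Otherwise, take counterexamples of unit norm along a sequence $\eta\to0$, and pass to a limit $q\ne0$ with $\Lambda(q)\le0$. A point of $Z_k$ with no zero entry outside row $k$ belongs to $\Omega_k(\eta)$ for all small $\eta$. So $q_k\ge0$ at every such point. These points are dense in $Z_k$, which contradicts Lemma B.5. Fix such an $\eta$, small enough to work for both $W$ and $W'$.

*Choosing the measures.* For each $k$ and each closed ball contained in $\Omega_k(\eta)$, consider the functional on $\mathcal Q$ that averages $q_k$ over the ball. Let $\mathcal C$ be the cone of finite nonnegative combinations of these functionals.

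If $\Lambda\notin\mathcal C$, separation in finite dimension gives a nonzero $q\in\mathcal Q$ with $\Lambda(q)\le0$ and all these averages nonnegative. By continuity, $q_k\ge0$ on $\Omega_k(\eta)$, contradicting the choice of $\eta$. So $\Lambda\in\mathcal C$.

We obtain nonnegative measures $A_k$, each a finite combination of uniform measures on balls in $\Omega_k(\eta)$, such that
$$\sum_k\int q_k\,dA_k=\sum_k\mathbb E_G[q_k]\quad\text{for all }q\in\mathcal Q.\tag{6}$$
All constant maps lie in $\mathcal Q$, so each $A_k$ has mass one. Construct $B_k$ in the same way from $W'$. This proves parts 1 and 2.

*Matching the moments.* Let $g,h$ have degree at most $t$. Applying (6) to $q=g\cdot w$ for each $w\in W$, and likewise for $W'$, gives
$$\big(\mathbb E_{A_k}g-\mathbb E_Gg\big)_k\in W^\perp=E',\qquad\big(\mathbb E_{B_k}h-\mathbb E_Gh\big)_k\in W'^\perp=E.$$
These two vectors are orthogonal to each other and to $\mathbf 1$. Expanding the sum in part 3 proves it. ∎

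**Proof of Corollary 5.3.** Draw $z$ uniformly, and then draw $s\sim A_z$ and $s'\sim B_z$ independently. Set $x=\lambda(1,s)^{\otimes2m}$ and $y=\lambda(1,s')^{\otimes2m}$, with $\lambda>0$ small enough that both lie in the unit ball. Let $e_0$ be the constant coordinate, and set
$$w_k=\tfrac12\Big(2\eta\,e_0^{\otimes2m}-\bigotimes_{i=1}^me_{k,i}^{\otimes2}\Big).\tag{7}$$
Then $\|w_k\|\le1$ and $\langle w_k,x\rangle=\lambda u_k(s)/2$. So both views are one-versus-rest separable with margin $\lambda\eta/2$.

A score of degree at most $c_1K/2$ in each view has degree at most $t$ in each of $s$ and $s'$. Part 3 of Theorem 5.1, which also covers the marginals, gives $\mathbb Ef(x,y)=\mathbb Ef(x,y')$. Now apply $\log\sum_{i=1}^Be^{a_i}\ge\log B+\frac1B\sum_ia_i$ to both terms of the loss. ∎

## C Proof of Results in Section 6

Throughout this section, $K$ and $a$ are fixed, and implicit constants may depend on them. Take $m,t,\eta,A_k,B_k$ from Theorem 5.1, and let $N=Km$. Let $\alpha_k,\beta_k$ be the densities of $A_k,B_k$ relative to $G$. They are bounded by a constant $C_K\ge1$.

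**The family.** Let $L=\lceil\gamma^{a-2}\rceil$, and let $n$ be the largest integer with $(3n)^m\le\eta\gamma^{-a/2}/3$. For small $\gamma$ we have $n^m\ge\gamma^{-a/3}$. Draw independent uniform matrices
$$U_1,\dots,U_L,V_1,\dots,V_L\in\mathbb R^{n\times N}$$
with orthonormal columns. These matrices index the family.

The class $z$ is uniform. Given $z$, the first raw view is $(l,\xi)$, where $l$ is uniform in $[L]$ and $U_l^\top\xi\sim A_z$. The component $\xi_\perp$ orthogonal to the columns of $U_l$ is an independent standard Gaussian, conditioned on $\|\xi_\perp\|^2\le2n$. The second raw view $(l',\zeta)$ is drawn independently in the same way, using $V_{l'}$ and $B_z$. Set
$$x=e_l\otimes\Big(\frac{(1,\xi)}{\|(1,\xi)\|}\Big)^{\otimes2m},\qquad y=e_{l'}\otimes\Big(\frac{(1,\zeta)}{\|(1,\zeta)\|}\Big)^{\otimes2m}.$$

These are unit vectors in dimension $L(n+1)^{2m}\le\gamma^{-2}$, and Assumption 3.1 holds. Let $w_{k,l}$ be the vector (7) with the columns of $U_l$ in place of the $e_{k,i}$. Put $w_k=L^{-1/2}\sum_le_l\otimes w_{k,l}$, which has norm at most one. Then
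$$\langle w_k,x\rangle=\frac{u_k(U_l^\top\xi)}{2\sqrt L\,\|(1,\xi)\|^{2m}}.$$
The supports of the $A_k$ are bounded, so $\|(1,\xi)\|^2\le3n$ for large $n$. The one-versus-rest margin is therefore at least $\eta/(2\sqrt L(3n)^m)\ge\gamma$. The same holds for $y$. This proves part 1 of Theorem 6.1.

**Two reductions.** We give the learner the raw views, which can only help it. We also drop the conditioning on the orthogonal components. This changes the law of each example by $e^{-\Omega(n)}$ in total variation. The number of prompts and the inverse tolerance are polynomial in $n$. It therefore suffices to prove part 2 for the unconditioned distributions, with the tolerance halved.

Let $P_0$ be the law under which $l,l'$ are uniform and $\xi,\zeta$ are standard Gaussian, all independent. Write $\omega=\operatorname{diag}(U_l,V_{l'})$. For a function $F$ on $\mathbb R^{2N}$, write $F_\omega(\xi,\zeta)=F(U_l^\top\xi,V_{l'}^\top\zeta)$. Relative to $P_0$, class $k$ has density $(\alpha_k\otimes\beta_k)_\omega$. An unlabeled pair has density $R_\omega$, where
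$$R=\frac1K\sum_k\alpha_k\otimes\beta_k.$$
By Theorem 5.1, $R-1$ is orthogonal to all polynomials of degree at most $t$.

**Lemma C.1.** Fix $j\ge1$ and $F\in L^2(G)$ orthogonal to all polynomials of degree less than $j$. Let $\psi$ be a $[-1,1]$-valued function of a raw pair, chosen using only the prompts and independent randomness. Then, averaging over the hidden matrices and the choice of $\psi$,
$$\mathbb E\big[(\mathbb E_{P_0}[\psi F_\omega])^2\big]=O(n^{-j/2}).$$

*Proof.* By Jensen's inequality, it suffices to treat each fixed pair $(l,l')$.

First suppose that $\psi$ is independent of $\omega$, and let $\omega'$ be an independent copy of $\omega$. By the Cauchy–Schwarz inequality in $L^2(G)\otimes L^2(G)$,
$$\mathbb E_\omega\langle\psi,F_\omega\rangle^2=\big\langle\psi\otimes\psi,\ \mathbb E_\omega[F_\omega\otimes F_\omega]\big\rangle\le\big(\mathbb E\langle F_\omega,F_{\omega'}\rangle^2\big)^{1/2}.$$
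If $F_i$ is the normalized Hermite coefficient tensor of $F$ of order $i$, then
$$|\langle F_\omega,F_{\omega'}\rangle|=\Big|\sum_{i\ge j}\big\langle F_i,(\omega^\top\omega')^{\otimes i}F_i\big\rangle\Big|\le\|\omega^\top\omega'\|^j\,\|F\|_2^2.$$
The matrix $\omega^\top\omega'$ has fixed size, and each nonzero entry is distributed as a coordinate of a uniform unit vector in $\mathbb R^n$. So $\mathbb E\|\omega^\top\omega'\|^{2j}=O(n^{-j})$, which proves the bound in this case.

In general, condition on the indices of all prompt views and on all hidden matrices other than $U_l$ and $V_{l'}$. Let $\nu$ count the first views with index $l$ and the second views with index $l'$ among the prompts. Replace the vectors in these $\nu$ views by independent standard Gaussians. The prompts are then independent of $\omega$, so the previous case applies.

The true joint law has density at most $C_K^\nu$ relative to the modified law. There are at most $KL$ prompts, so
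$$\mathbb E\,C_K^\nu\le\Big(1+\frac{C_K}L\Big)^{2KL}\le e^{2KC_K}=O(1).$$
This proves the lemma. ∎

**Proof of Theorem 6.1, part 2.** Set $c=c_1/24$, $\kappa=\gamma^{caK}$ and $Q=\gamma^{-caK}$. The oracle returns $\mathbb E_{P_0}\psi$ whenever this answer is valid, and the true expectation otherwise.

Consider the run in which every query is answered by $\mathbb E_{P_0}\psi$. Its queries and its output $\hat z$ depend only on the prompts and the learner's randomness. Apply Lemma C.1 with $F=R-1$ and $j=t+1$. By Markov's inequality and a union bound, the probability that some answer in this run is off by more than $\kappa/2$ is
$$O\big(Q\kappa^{-2}n^{-(t+1)/2}\big)=O\big(\gamma^{-3caK+c_1aK/6}\big)=O(\gamma^{caK})=o(1).$$
Here we used $t\ge c_1Km$ and $n^m\ge\gamma^{-a/3}$. So the actual run coincides with this run with probability $1-o(1)$.

The accuracy of $\hat z$ is
$$\frac1K\sum_k\mathbb E_{P_0}\big[1\{\hat z=k\}(\alpha_k\otimes\beta_k)_\omega\big]=\frac1K+\frac1K\sum_k\mathbb E_{P_0}\big[1\{\hat z=k\}(\alpha_k\otimes\beta_k-1)_\omega\big].$$
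By Lemma C.1 with $j=1$, the last sum has expectation $O(n^{-1/4})$. The learner's accuracy, averaged over the hidden matrices, is therefore at most $1/K+o(1)$. Some member of the family satisfies the same bound. ∎
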